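\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title{Minimax Rates for Semiparametric Local Projections\\ under Lipschitz Feedback from One State Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiparametric local projections estimate a nonlinear impulse response at rate $\sqrt T$ when the errors of two nuisance estimators have a small enough product. We determine how far this requirement can be weakened when the policy variable is an unknown Lipschitz function of one lagged state variable plus an independent shock. The outcome regression and the log density of the shock are H\"older continuous of known orders $\beta,\gamma\in(0,1]$. We assume bounded outcomes, exponential shock tails, geometric mixing, and a positive Lipschitz state density on a bounded interval. At every fixed horizon, and for large enough class constants, the minimax rate is $T^{-\rho+o(1)}$ with
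\[
\rho=\min\Big\{\frac12,\ \frac{\beta+\gamma}{1+2\min(\beta,\gamma)}\Big\}.
\]
Thus no estimator is uniformly $\sqrt T$-consistent if $\max(\beta,\gamma)<1/2$. If $\max(\beta,\gamma)>1/2$, new nuisance estimators make the doubly robust local projection $\sqrt T$-consistent and asymptotically normal. At standard nonparametric rates, the product condition would require $\beta\gamma>1/2$.

\medskip\noindent JEL codes: C14, C22, C32

\noindent Keywords: impulse response, local projection, minimax lower bound, double robustness, generated regressor, low-rank estimation.
\end{abstract}

\section{Introduction}

In a nonlinear economy, the response to a shock depends on its size and sign. \citet{ghkpk}, henceforth GHKPK, estimate such responses without a parametric model. Their estimator, DR-NLO, combines an outcome regression, a density ratio and neighbors-left-out cross-fitting. It is $\sqrt T$-consistent if the $L_2$ errors of the two nuisance estimators have a product of order $o(T^{-1/2})$.

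Their model has a feature that this condition does not use. The policy variable is a function of the past plus an independent shock, $x_t=\phi(\mathbf z_{t-1})+\varepsilon_{1t}$. GHKPK impose additivity in order to identify the response. It also implies that the density ratio is a function of the single index $x_t-\phi(\mathbf z_{t-1})$. This should make estimation easier, although the index must itself be estimated.

In this paper, we find the net effect of these two forces when $\phi$ is a Lipschitz function of one lagged state variable. Let the outcome regression be $\beta$-H\"older and the log density of the shock be $\gamma$-H\"older, with $\beta,\gamma\in(0,1]$. Under the boundedness, tail and mixing conditions of Section~\ref{sec:frame}, the minimax rate at any fixed horizon is $T^{-\rho+o(1)}$, where
\begin{equation}\label{rho}
\rho=\min\Big\{\frac12,\ \frac{\beta+\gamma}{1+2\min(\beta,\gamma)}\Big\}.
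\end{equation}
The exponent is $1/2$ exactly when $\max(\beta,\gamma)\ge1/2$. When this inequality is strict, we obtain the oracle normal limit of GHKPK. Table~\ref{tab} compares the condition with three benchmarks.

\begin{table}[ht]
\centering
\caption{Conditions for the exponent $1/2$, from strongest to weakest}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Product condition at standard nonparametric rates & $\beta\gamma>1/2$\\
Classical threshold for two generic bivariate nuisances & $\beta+\gamma>1$\\
Unknown Lipschitz rule (Theorems~\ref{th:low} and \ref{th:up}) & $\max(\beta,\gamma)>1/2$\\
Observed shock (Proposition~\ref{pr:obs}) & $\beta+\gamma>1/2$\\
\bottomrule
\end{tabular}
\end{table}

The usual message of double robustness is that smoothness of one nuisance function compensates for roughness of the other. At our frontier there is no such exchange. The pair $(\beta,\gamma)=(0.6,0.1)$ permits $\sqrt T$ inference. The pair $(0.45,0.45)$ does not, although it has both a larger sum and a larger product.

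The lower bound rests on the fact that an unknown rule can hide fine detail in the shock density. The rule shifts that detail by a different amount in each state, so it cancels when states are pooled. The upper bound is most delicate when $\beta>\gamma$, since neither nuisance class need then be Donsker, even in the $\sqrt T$ regime. We show that, at each scale, either the shock density has little detail or that detail reveals the rule to the same scale. Once the rule is subtracted, the smoothed joint density of the residual and the state has nearly bounded rank. It can then be reweighted at one-dimensional rates.

Our results connect several literatures. The score for a shift intervention is due to \citet{diaz}. \citet{niko} extends GHKPK to inference that is uniform in the shock size, allows unbounded density ratios, and gives primitive sufficient conditions for series learners. For doubly robust functionals with two unrestricted H\"older nuisances of $k$ variables, the classical threshold is $\beta+\gamma=k/2$ \citep{robins08,robins09,neweyrobins}. The product rate is optimal when only the errors of the learners are known \citep{bkw,js}. In the partially linear model, \citet{jms} improve on it using independent non-Gaussian treatment noise, while \citet{gu} and \citet{hu} obtain sharp rates in terms of the approximation error and complexity of the learner classes. These results do not determine the rate when one nuisance has an unknown nonparametric index and the other is an unrestricted regression. \citet{hahnridder} derive the effect of a generated regressor on asymptotic variances, and \citet{efro} gives conditions under which an error density is estimated as well from residuals as from the errors. Here, having to estimate the shock changes the minimax exponent. To our knowledge, the rate \eqref{rho} and its frontier are new.

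Section~\ref{sec:frame} states the model and Section~\ref{sec:id} the estimand. Section~\ref{sec:low} gives the lower bound and Section~\ref{sec:est} the matching estimator. Section~\ref{sec:ext} considers observed shocks, smoother rules and several state variables. Section~\ref{sec:con} lists what remains open. All proofs are in the appendices.

\section{Framework}\label{sec:frame}

We work with the triangular system of GHKPK,
\begin{align}
x_t&=\phi(s_{t-1})+\varepsilon_{1t},\label{S1}\\
y_t&=\mu(x_t,\mathbf z_{t-1},\varepsilon_{2t}).\label{S2}
\end{align}
The shocks are i.i.d., mutually independent and centered. The vector $\mathbf z_{t-1}$ holds finitely many lags and possibly exogenous variables. Our restriction is that the policy rule depends on a known scalar component $s_{t-1}\in[0,1]$ of $\mathbf z_{t-1}$, such as last period's unemployment rate. The outcome equation may involve all of $\mathbf z_{t-1}$.

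Fix a horizon $h\ge0$, a shock size $\delta\ne0$, indices $\beta,\gamma\in(0,1]$ and a constant $B>1$. Write $W_t=(y_{t+h},x_t,s_{t-1})$ and $g_{0,h}(x,s)=E(y_{t+h}\mid x_t=x,s_{t-1}=s)$.

\begin{assumption}\label{A1}
The system is stationary, $|y_t|\le B$, and the absolute regularity coefficient of $\{W_t\}$ at lag $j$ is at most $Be^{-j/B}$.
\end{assumption}

\begin{assumption}\label{A2}
(i) The state has a density $p\ge1/B$ on $[0,1]$. Both $p$ and $\phi$ are bounded by $B$ and $B$-Lipschitz. (ii) The shock $\varepsilon_{1t}$ has a density with $0<f(e)\le B\exp(-|e|/B)$, and $|\log f(e)-\log f(e')|\le B|e-e'|^\gamma$ whenever $|e-e'|\le1$.
\end{assumption}

\begin{assumption}\label{A3}
$|g_{0,h}(x,s)-g_{0,h}(x',s')|\le B(|x-x'|+|s-s'|)^\beta$ for all $x,x',s,s'$.
\end{assumption}

Let $\mathcal P$ be the set of systems that satisfy these assumptions. The functions $\phi,\mu,f$ and $p$ are all unknown. Assumption~\ref{A2}(ii) implies the bounded density ratio required by GHKPK. It covers logistic and Laplace shocks and rough perturbations of them, but not polynomial tails.

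\section{Identification}\label{sec:id}

Let $y_{t+h}(e)$ be the potential outcome when $\varepsilon_{1t}$ is set to $e$. The target is the average response
\[
\theta_{0,h}=E[y_{t+h}(\varepsilon_{1t}+\delta)-y_{t+h}(\varepsilon_{1t})].
\]
The shock is independent of the pair $(y_{t+h}(\cdot),s_{t-1})$. The argument of Proposition 4.1 in GHKPK therefore applies with $s_{t-1}$ as the only control, and gives
\[
\theta_{0,h}=E[g_{0,h}(x_t+\delta,s_{t-1})-g_{0,h}(x_t,s_{t-1})].
\]
The Riesz representer and the doubly robust score are
\begin{align*}
\alpha_0(x,s)&=\frac{f(x-\phi(s)-\delta)}{f(x-\phi(s))}-1,\\
\psi(W_t;g,\alpha)&=g(x_t+\delta,s_{t-1})-g(x_t,s_{t-1})+\alpha(x_t,s_{t-1})\{y_{t+h}-g(x_t,s_{t-1})\}.
\end{align*}
For bounded $g$ and $\alpha$, a change of variables yields
\begin{equation}\label{bias}
E\psi(W_t;g,\alpha)-\theta_{0,h}=-E[(\alpha-\alpha_0)(g-g_{0,h})].
\end{equation}
The product condition, Assumption 3(ii) of GHKPK, controls \eqref{bias} through the Cauchy--Schwarz inequality. The standard $L_2$ rates are $T^{-\beta/(2\beta+2)}$ for a bivariate regression and $T^{-\gamma/(2\gamma+1)}$ for a function of one index \citep{stone}. Their product is $o(T^{-1/2})$ if and only if $\beta\gamma>1/2$.

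\section{A lower bound}\label{sec:low}

The following bound applies to every estimator that uses the variables observed at dates $0,\dots,T+h$.

\begin{theorem}\label{th:low}
Suppose that $B$ exceeds a constant depending only on $\delta$ and $h$. With $\rho$ as in \eqref{rho},
\[
\liminf_{T\to\infty}\ \inf_{\hat\theta}\ \sup_{\PP\in\mathcal P}\ \PP\big(|\hat\theta-\theta_{0,h}|\ge T^{-\rho}(\log T)^{-3}\big)\ge\frac12 .
\]
The bound holds already for first-order bivariate systems in which $s_t=y_t$ and the law of the process $\{y_t\}$ is known.
\end{theorem}

The proof is in Appendix~\ref{app:low}. To see where the exponent comes from, add to the shock density an oscillation of wavelength $w$ and height $w^\gamma$, with about $1/w$ unknown signs. Add the same oscillation to the regression, with height $\pm w^\beta$. The response is then of order $\mp w^{\beta+\gamma}$. Next, let the rule shift both oscillations by an unknown phase on each of about $1/w$ ranges of the state. The signal resembles a random rank-one matrix with $1/w$ rows and columns. It is undetectable when $Tw^{2\min(\beta,\gamma)}$ is small relative to $1/w$, and solving for $w$ gives \eqref{rho}. Detection thresholds of this kind are familiar from spiked matrix models \citep{omh}, and the hiding effect of random shifts from multireference alignment \citep{perry}.

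\section{Estimation and inference}\label{sec:est}

We keep the DR-NLO estimator and change only its learners. Split $\{1,\dots,T\}$ into a fixed number $K\ge4$ of consecutive blocks $I_1,\dots,I_K$ of equal length. As in \citet{semenova}, the training set for a block excludes that block and its neighbors.
\begin{enumerate}
\item From the training set for $I_k$, retain every $\lceil\log^2T\rceil$-th observation.
\item Apply Proposition~\ref{pr:learn} below to these observations to obtain $\hat g_k$ and $\hat\alpha_k$.
\item Set $\hat\theta_h=T^{-1}\sum_{k}\sum_{t\in I_k}\psi(W_t;\hat g_k,\hat\alpha_k)$.
\end{enumerate}
The learners are designed to make \eqref{bias} much smaller than the product of their errors. In the next statement, $E$ integrates over a new observation.

\begin{proposition}\label{pr:learn}
Let Assumptions~\ref{A1}--\ref{A3} hold and fix $\eta>0$. From $n$ independent copies of $W_t$ one can construct uniformly bounded $\hat g$ and $\hat\alpha$ such that, with probability tending to one uniformly over $\mathcal P$,
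\[
E|\hat g-g_{0,h}|+E|\hat\alpha-\alpha_0|=o(1),\qquad
\big|E[(\hat\alpha-\alpha_0)(\hat g-g_{0,h})]\big|\le n^{-\rho+\eta}.
\]
If $\max(\beta,\gamma)>1/2$, the last bound can be replaced by $n^{-1/2-c}$ for some $c>0$.
\end{proposition}

There are two constructions. If $\beta\le\gamma$, we estimate the density ratio first. We then choose $\hat g$ so that its error is nearly orthogonal to the difference between that estimate and every plausible smoothed ratio. This is a form of adversarial balancing \citep{hw,gu}.

If $\beta>\gamma$, a rough preliminary $\hat g$ suffices and the work goes into $\hat\alpha$. We estimate $\phi$, up to a constant, at a resolution chosen from the data in the spirit of \citet{lepski}. We then correct the weights on successively coarser grids, estimating each correction as a matrix of bounded rank. This step combines the multiscale bounds of \citet{dudley} with the known gains from low rank in bivariate density estimation \citep{chhor}.

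\begin{theorem}\label{th:up}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold.
\begin{itemize}
\item[(i)] For every $\eta>0$, the learners can be chosen so that $\sup_{\PP\in\mathcal P}\PP(|\hat\theta_h-\theta_{0,h}|>T^{-\rho+\eta})\to0$.
\item[(ii)] If $\max(\beta,\gamma)>1/2$, they can be chosen so that, uniformly over $\mathcal P$,
\[
\sqrt T(\hat\theta_h-\theta_{0,h})=\frac1{\sqrt T}\sum_{t=1}^T\{\psi(W_t;g_{0,h},\alpha_0)-\theta_{0,h}\}+o_p(1).
\]
For each $\PP\in\mathcal P$ the limit law is $N(0,V_h)$, with $V_h$ the long-run variance of the summands.
\end{itemize}
\end{theorem}

Appendix~\ref{app:up} proves both results. Together, Theorems~\ref{th:low} and \ref{th:up} show that the DR-NLO form of the estimator attains the minimax exponent for all $\beta,\gamma\in(0,1]$.

\begin{remark}
The learners use $\beta,\gamma$ and $B$, and they search over large sets of functions. They establish what is statistically possible. We make no claim about computation or small samples.
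\end{remark}

\section{Observed shocks, smoother rules and several states}\label{sec:ext}

Now let $s_t\in[0,1]^d$ and fix an integer $a\ge d$. Let $\mathcal P_{d,a}$ be defined by Assumptions~\ref{A1}--\ref{A3}, with the added condition that the derivatives of $\phi$ and $p$ of order less than $a$ are bounded by $B$ and $B$-Lipschitz. Thus $\mathcal P=\mathcal P_{1,1}$. We first record a benchmark, which follows from a standard stratification argument.

\begin{proposition}\label{pr:obs}
If $\varepsilon_{1t}$ is also observed, some estimator has error $O_p(T^{-\min(1/2,\,\beta+\gamma)+\eta})$ for every $\eta>0$, uniformly over $\mathcal P_{d,a}$.
\end{proposition}

This exponent exceeds $\rho$ whenever $\max(\beta,\gamma)<1/2$. Throughout that region, the failure to observe the shock costs a power of $T$ over $\mathcal P$.

\begin{proposition}\label{pr:gen}
Let $D=(1+d/a)/2$.
\begin{itemize}
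\item[(i)] If $\max(\beta,\gamma)<D/2$ and $B$ is large enough given $(\delta,h,d,a)$, the displayed bound of Theorem~\ref{th:low} holds over $\mathcal P_{d,a}$ with the exponent $(\beta+\gamma)/\{D+2\min(\beta,\gamma)\}<1/2$ in place of $\rho$.
\item[(ii)] If $a=d$ and $\beta\le\gamma$, Theorem~\ref{th:up} holds over $\mathcal P_{d,d}$. For large $B$, the minimax exponent is then \eqref{rho} in every dimension.
\end{itemize}
\end{proposition}

No finite number of derivatives of the rule removes the cost of estimating the shock. For every $a\ge d$, take $\beta=\gamma$ strictly between $1/4$ and $(1+d/a)/4$. The exponent $1/2$ is then attainable if the shock is observed and unattainable if it is not.

\section{Concluding remarks}\label{sec:con}

With Lipschitz feedback from one state and under Assumptions~\ref{A1}--\ref{A3}, the smoothness needed for $\sqrt T$ inference can be lowered from $\beta\gamma>1/2$ to $\max(\beta,\gamma)>1/2$. Below that frontier no estimator is uniformly $\sqrt T$-consistent. Several questions remain open. On the frontier itself we determine the exponent, but not whether the exact rate $\sqrt T$ is attainable. We have no matching upper bound below the frontier when $a>d$, or when $d\ge2$ and $\beta>\gamma$, and the frontier may differ in those cases. It would also be useful to have fast learners that adapt to unknown smoothness.

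\appendix
\numberwithin{equation}{section}
\section*{Appendix}
Constants $C$ and $c$ depend only on $(B,\delta,h,\beta,\gamma,d,a,\eta)$ and may change from line to line. Sample sizes are taken to be large.

\section{Proof of results in Section~\ref{sec:low}}\label{app:low}

We prove Proposition~\ref{pr:gen}(i), whose case $d=a=1$ is Theorem~\ref{th:low} for $\rho<1/2$. The case $\rho=1/2$ is treated at the end. Constants in this appendix do not depend on $B$. Put
\begin{gather*}
\zeta=\min(\beta,\gamma),\qquad J=\lceil\log_2T\rceil,\qquad w=(TJ)^{-1/(D+2\zeta)},\\
r=2\cdot3^dJw,\qquad \ell=(Jw)^{1/a},\qquad M=\lfloor|\delta|/r\rfloor .
\end{gather*}
Since $d/a\le D<D+2\zeta<2D\le2$, we have $Tr^2\to0$ and $T\ell^d\to\infty$.

\paragraph{Step 1: the shock density.} Fix a smooth, positive, symmetric density $f_0$ that equals a constant $c_0$ on $[-2|\delta|-1,2|\delta|+1]$ and is proportional to $\exp(-|e|)$ for large $|e|$. Fix a smooth nonzero $\chi$ with values in $[0,1]$ and support in $(0,1)$. For independent uniform signs $\sigma_j$, define
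\[
b(e)=\sum_{i=0}^J(-1)^i2^{-J}\binom Ji\chi(e/w-i),\qquad
F(e)=\sum_{j=0}^{M-1}\sigma_jb(e-jr),\qquad f=f_0+w^\gamma F .
\]
The function $b$ is a $J$-th difference, so $\int b=\int eb(e)\,de=0$. Hence $f$ is a centered density. Also $|F|\le1$, $|F'|\le C/w$, and $F$ is supported in $[0,|\delta|]$. The absolute values of the $J+1$ coefficients of $b$ sum to one. Therefore $cw/J\le\|b\|_2^2\le w$ and $\|F\|_2^2\ge c/J^2$.

\paragraph{Step 2: the rule.} Let $\varrho$ be smooth, with values in $[0,1]$, equal to one on $[0,1]^d$ and supported in $(-1,2)^d$. For independent $\mathrm{Binomial}(J,1/2)$ variables $N_i$, $i\in\mathbb Z^d$, set
\[
\phi(s)=w\sum_iN_i\,\varrho(s/\ell-i).
\]
Then $0\le\phi\le r/2$, and the derivatives of $\phi$ up to order $a$ are bounded by $C$.

At each $s$ some $\varrho(s/\ell-i)$ equals one, so $\phi(s)$ is $wN_i$ plus an independent variable. The function $Eb(\cdot-wN_i)$ is a combination of translates of $\chi(\cdot/w)$. Its coefficients are those of the polynomial $4^{-J}(1-z)^J(1+z)^J=4^{-J}(1-z^2)^J$, whose absolute values sum to $2^{-J}$. Thus
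\begin{equation}\label{cancel}
\|Eb(\cdot-\phi(s))\|_2\le\sqrt w/T\qquad\text{for every }s.
\end{equation}

\paragraph{Step 3: the system.} Let $s_t$ consist of $y_t\in[0,1]$ and $d-1$ exogenous i.i.d.\ uniform variables. Put $\pi(y)=2y-1$ and $k(y',y)=1+\pi(y')\pi(y)/2$. For $\iota=\pm1$, let the density of $(x_t,y_t)$ given the past be
\begin{equation}\label{trans}
f(e)\,k(y_{t-1},y)+\iota w^\beta F(e)\,\pi(y),\qquad e=x-\phi(s_{t-1}).
\end{equation}
This is positive. Integrating out $y$ leaves $f(e)$, so \eqref{S1} holds. Generating $y_t$ from its conditional quantile function gives \eqref{S2} with a uniform $\varepsilon_{2t}$.

Integrating out $x$ leaves $k$. So $\{s_t\}$ is one fixed Markov chain, with a uniform stationary law and a transition density between $1/2$ and $3/2$. The whole system depends on its past only through $s_{t-1}$, and this Doeblin bound gives Assumption~\ref{A1}. Because $E[\pi(y_{t+1})\mid\text{history to }t]=\pi(y_t)/6$,
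\[
g_{0,h}(x_t,s_{t-1})=\tfrac12+6^{-h-1}\big\{\tfrac12\pi(y_{t-1})+\iota w^\beta(F/f)(x_t-\phi(s_{t-1}))\big\}.
\]
Both $F$ and $F/f$ are bounded by $C$ and $(C/w)$-Lipschitz. Assumptions~\ref{A2} and \ref{A3} follow for large $B$.

Where $F(e)\ne0$ we have $f(e-\delta)=c_0$ and $f(e)=c_0+w^\gamma F(e)$. Consequently
\begin{equation}\label{sep}
-\iota\,\theta_{0,h}=6^{-h-1}w^{\beta+\gamma}\int F^2/f\ \ge\ cw^{\beta+\gamma}/J^2\ \ge\ T^{-(\beta+\gamma)/(D+2\zeta)}(\log T)^{-3}.
\end{equation}

\paragraph{Step 4: the sign $\iota$ cannot be detected.} Condition on the path $s_{-1},\dots,s_{T+h}$, whose law does not depend on $(\iota,\sigma,N)$. Let $n_i$ count the dates $t\in\{0,\dots,T+h\}$ with $\varrho(s_{t-1}/\ell-i)\ne0$. The transition density is at most $3/2$, so $E\sum_in_i^2\le C(T+T^2\ell^d)\le CT^2\ell^d$. With probability tending to one, then,
\begin{equation}\label{counts}
\textstyle\sum_in_i^2\le JT^2\ell^d .
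\end{equation}
Fix such a path and write $\phi_t=\phi(s_{t-1})$. By \eqref{trans}, given the path and the parameters, the $x_t$ are independent with densities
\[
q_t(x)=f_0(x-\phi_t)+a_tF(x-\phi_t),\qquad a_t=w^\gamma+\frac{\iota w^\beta\pi(y_t)}{k(y_{t-1},y_t)},\qquad|a_t|\le3w^\zeta .
\]
Compare the mixture of $\prod_tq_t$ over $(\sigma,N)$ with $\prod_tf_0$. Let tildes denote an independent copy of $(\sigma,N)$. The second moment of the likelihood ratio is
\[
E\prod_t(1+\Gamma_t)\le E\exp\Big(\sum_t\Gamma_t\Big),\qquad\Gamma_t=\int\frac{(q_t-f_0)(\tilde q_t-f_0)}{f_0}.
\]
The function $b(\cdot-jr-\phi_t)$ is supported in $[jr,(j+1)r]$, where $f_0(\cdot-\phi_t)=f_0=c_0$. Moreover $|f_0(\cdot-\phi_t)-f_0|\le Crf_0$. Hence
\[
\sum_t\Gamma_t=O(Tr^2)+\frac{SV}{c_0},\qquad S=\sum_j\sigma_j\tilde\sigma_j,\qquad V=\sum_ta_t^2\int b(x-\phi_t)b(x-\tilde\phi_t)\,dx .
\]
The variables $S$ and $V$ are independent. By \eqref{cancel}, $|S\,EV|\le CMw/T\to0$.

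Changing the pair $(N_i,\tilde N_i)$ changes $V$ by at most $d_i=Cn_iw^{1+2\zeta}$. The bounded differences inequality \citep{mcd} states that $E\exp\{u(V-EV)\}\le\exp(u^2\sum_id_i^2/8)$. By \eqref{counts}, the second moment is therefore at most $(1+o(1))E\exp(vS^2)$, where $v=CJT^2\ell^dw^{2+4\zeta}$. Now
\[
vM\le CJ^{d/a}T^2w^{2(D+2\zeta)}=CJ^{d/a-2}\to0,
\]
and $E\exp(vS^2)\le(1-2vM)^{-1/2}$ because $S$ is a sum of $M$ independent signs. So the second moment tends to one, uniformly over paths satisfying \eqref{counts}, for both values of $\iota$.

The total variation distance between the two mixtures thus tends to zero. Any estimator gets the sign of $\theta_{0,h}$ wrong with probability at least $1/2-o(1)$ under one of them, and \eqref{sep} gives the claim.

\paragraph{The case $\rho=1/2$.} Use \eqref{trans} with $\phi=0$, $J=2$, fixed signs and a fixed small $w$. Replace the coefficient $w^\beta$ by $T^{-1/2}/\log T$. The two systems have Kullback--Leibler divergence $O(1/\log^2T)$. Their responses have opposite signs and are of exact order $T^{-1/2}/\log T$. \qed

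\section{Proofs of results in Section~\ref{sec:est}}\label{app:up}

Until Section~\ref{app:final}, $(y,x,s)$ has the law of $W_t$. Write $\varepsilon=x-\phi(s)$, $g=g_{0,h}$ and $\omega_0=1+\alpha_0$. We construct $\hat\omega=1+\hat\alpha$.

Each stage uses a fresh subsample and is analyzed given the earlier stages. The number of stages is bounded, so we write $n$ for the size of each subsample. ``With high probability'' (w.h.p.) means with probability tending to one uniformly over $\mathcal P$. Functions that satisfy Assumption~\ref{A2} are called admissible. If a set from which we select is empty, we return a fixed default. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure.

The letters $w$ and $r$ range over the dyadic scales $1,1/2,1/4,\dots$. Fix an integer $L\le C\log n$ such that every admissible $f$ has mass at most $n^{-2}$ on $\{|e|>L-2B-|\delta|-1\}$. We use repeatedly that $f$ varies by at most a constant factor over intervals of bounded length.

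\subsection{Preliminaries}

Let $\mathcal G$ be the set of functions that are bounded by $B$ and satisfy Assumption~\ref{A3}. Let $\xi=\sum_{i\ge1}2^{-i}U_i$, with $U_i$ i.i.d.\ uniform on $[-1,1]$ and independent of the data. Then $|\xi|\le1$. The characteristic function of $\xi$ decays faster than any power, so $\xi$ has a $C^\infty$ density.

Let $f_w$ be the density of $\varepsilon+w\xi$. Put $A_w=f_w(\cdot-\delta)/f_w$ and $A=f(\cdot-\delta)/f$, so that $\omega_0=A(\varepsilon)$. Assumption~\ref{A2}(ii) gives, for $j\ge1$,
\begin{equation}\label{smooth}
\begin{gathered}
f/C\le f_w\le Cf,\qquad|f_w-f|\le Cw^\gamma f,\qquad|f_w^{(j)}|\le C_jw^{\gamma-j}f,\\
A_w\le C,\qquad|A_w-A|\le Cw^\gamma,\qquad|A_w'|\le Cw^{\gamma-1}.
\end{gathered}
\end{equation}
The function $A$ is bounded and $\gamma$-H\"older.

\begin{lemma}\label{le:smooth}
If $u$ is a difference of two members of $\mathcal G$, then
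\[
\big|E[\{A(\varepsilon)-A_r(\varepsilon+r\xi)\}u(x,s)]\big|\le C\sum_{w<r}w^{1+\beta}\|f_w'\|_1\le Cr^{\beta+\gamma}.
\]
\end{lemma}

\begin{proof}
Take independent uniform variables $U_v$ on $[-1,1]$ indexed by dyadic $v$, and let $e_w=\varepsilon+\sum_{v<w}vU_v$. Then $e_w$ has density $f_w$ and $e_{2w}=e_w+wU_w$. Bayes' rule gives $E[A_w(e_w)\mid e_{2w},s]=A_{2w}(e_{2w})$. Hence $X_w=A_w(e_w)-A_{2w}(e_{2w})$ is orthogonal to $u(\phi(s)+e_{2w},s)$, which is within $Cw^\beta$ of $u(x,s)$. Moreover
\[
E|X_w|\le2E|A_w(e_w)-A_w(e_{2w})|\le Cw\int|A_w'|f_w\le Cw\|f_w'\|_1 .
\]
Finally, $A(\varepsilon)-A_r(e_r)=\sum_{w<r}X_w$, and $w\|f_w'\|_1\le Cw^\gamma$ by \eqref{smooth}.
\end{proof}

\begin{lemma}\label{le:pilot}
There are a data-dependent set $\mathcal G_n\subset\mathcal G$ and a constant $c_1>0$, not depending on $\eta$, with the following property. W.h.p., $g\in\mathcal G_n$, and every $\tilde g\in\mathcal G_n$ satisfies $|\tilde g(x,s)-g(x,s)|\le n^{-c_1}$ wherever $f(x)\ge n^{-2/3}$. In particular $\sup_{\tilde g\in\mathcal G_n}E|\tilde g-g|=o(1)$.
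\end{lemma}

\begin{proof}
Partition the range of $(x,s)$ into equal cubes with volume of order $n^{-1/10}$. Let $\mathcal G_n$ contain those members of $\mathcal G$ whose average residual is at most $n^{-1/20}$ in absolute value in each cube that holds at least $n^{1/5}$ observations. By Hoeffding's inequality, $g\in\mathcal G_n$ w.h.p. A cube that meets $\{f(x)\ge n^{-2/3}\}$ has probability at least $cn^{-23/30}$, so w.h.p.\ all such cubes hold at least $n^{1/5}$ observations. On each of them $\tilde g-g$ has a sample average of size at most $2n^{-1/20}$, and its oscillation is polynomially small. The set $\{f(x)<n^{-2/3}\}$ has probability at most $CLn^{-2/3}$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:learn} when $\beta\le\gamma$}\label{app:one}

Let $\mathcal D$ be the set of densities $q(x,s)=\tilde f(x-\tilde\phi(s))\tilde p(s)$ with admissible components. Let $q_0$ be the true one, and let $H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. The admissible $\phi$ and $p$ have sup-norm entropy at most $C/t$ at radius $t$. Approximate $\log f$ within $t$ on $\{|e|\le C\log(1/t)\}$, $\phi$ within $t^{1/\gamma}$, and $p$ within $t$. This shows that $\mathcal D$ has Hellinger entropy at most $Ct^{-1/\gamma}\log(1/t)$ for small $t$.

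If a class has a Hellinger $t$-net of size at most $\exp(nt^2)$ and $nt^2\to\infty$, some estimator with values in the net has error $O(t)$ w.h.p.\ \citep{lecam,birge}. So there is $\hat q\in\mathcal D$ with, w.h.p.,
\[
H(\hat q,q_0)\le\sigma_n:=n^{-\gamma/(1+2\gamma)}\log n .
\]
We work on this event. Let $\mathcal D_n=\{q\in\mathcal D:H(q,\hat q)\le\sigma_n\}$, and take $w$ of order $n^{-1/(1+2\beta)}$.

For $q\in\mathcal D$, let $\omega_q(x,s)=q(x-\delta,s)/q(x,s)$. Let $\bar\omega_q(x,s)=E_\xi A_w(x-\phi(s)+w\xi)$, where $A_w$ and $\phi$ are those of $q$. Define
\[
\hat\omega=\omega_{\hat q},\qquad D_q=(\bar\omega_q-\hat\omega)1\{|x|\le L\}.
\]
The identity
\[
(\sqrt{\omega_q}-\sqrt{\hat\omega})\sqrt{\hat q}=\sqrt{\omega_q}(\sqrt{\hat q}-\sqrt q)+(\sqrt q-\sqrt{\hat q})(x-\delta,s)
\]
gives $\int(\omega_q-\hat\omega)^2\hat q\le C\sigma_n^2$ on $\mathcal D_n$. We also have $|\bar\omega_q-\omega_q|\le Cw^\gamma\le C\sigma_n$ and $q_0\le2\hat q+2(\sqrt{q_0}-\sqrt{\hat q})^2$. Thus $E|\hat\omega-\omega_0|\le C\sigma_n$, and for all $q\in\mathcal D_n$,
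\begin{equation}\label{hell}
\int D_q^2(q_0+\hat q)\le C\sigma_n^2,\qquad\int|D_q|\,|q_0-\hat q|\le C\sigma_n^2 .
\end{equation}
The second bound follows from the first by the Cauchy--Schwarz inequality.

Let $E_n$ be the average over a fresh subsample. Choose $\hat g\in\mathcal G_n$ to minimize, within $1/n$,
\[
\sup_{q\in\mathcal D_n}\Big|E_n[D_qy]-\int D_q\,\hat g\,\hat q\Big| .
\]
Put $Z=\sup_{\mathcal D_n}|(E_n-E)[D_qy]|$. By \eqref{hell}, the criterion at any $\tilde g$ differs from $\sup_{\mathcal D_n}|E[D_q(g-\tilde g)]|$ by at most $Z+C\sigma_n^2$. Since $g\in\mathcal G_n$ and $q_0\in\mathcal D_n$, Lemma~\ref{le:smooth} yields
\begin{equation}\label{one}
|E[(\omega_0-\hat\omega)(g-\hat g)]|\le2Z+C\sigma_n^2+Cw^{\beta+\gamma}.
\end{equation}

It remains to bound $Z$. Each $\bar\omega_q$ is a bounded function of $x-\phi(s)$ with modulus of continuity $C\min(t^\gamma,w^{\gamma-1}t)$. The class $\{D_qy\}$ therefore has sup-norm entropy at most
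\[
\mathcal H(t)=CL\min(t^{-1/\gamma},\,w^{\gamma-1}/t).
\]
We apply Lemma 3.4.2 of \citet{vw}. For a uniformly bounded class with second moments below $\sigma^2$, it gives
\[
EZ\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2}{n\sigma^2}\Big),\qquad\mathcal J=\int_0^\sigma\sqrt{1+\mathcal H(t)}\,dt .
\]

If $\gamma\le1/2$, take $\sigma=C$. Splitting the integral at $w^\gamma$ gives $\mathcal J\le Cw^{\gamma-1/2}\log^2n$, so $EZ\le Cw^{\beta+\gamma}\log^2n$. Here $w^{\beta+\gamma}$ is of order $n^{-\rho}$. Also $\sigma_n^2\le n^{-\rho}\log^2n$, because $\beta\le\gamma\le1/2$.

If $\gamma>1/2$, take $\sigma=C\sigma_n$. Then $\mathcal J\le C\sqrt L\,\sigma_n^{1-1/(2\gamma)}\le C\sqrt n\,\sigma_n^2$, so $EZ\le C\sigma_n^2$. Both $\sigma_n^2$ and $w^{\beta+\gamma}$ are $O(n^{-1/2-c})$. In either case, \eqref{one} and Markov's inequality finish the proof. \qed

\subsection{Proof of Proposition~\ref{pr:learn} when $\beta>\gamma$}

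We may take $\eta<1/8$. Let $\lambda$ be the power of two in $(n^\eta/2,n^\eta]$, let $w_0$ be a dyadic scale of order $n^{-1/(1+2\gamma)}$, and put
\[
\tau(w)=(nw)^{-1/2}\log^2n .
\]
The first lemma finds a scale $r$ such that $\phi$ is known to much better than $r$, while $f$ has little detail below $r$.

\begin{lemma}\label{le:align}
One can compute an admissible $\hat\phi$ and a scale $r\in[w_0,n^{-1/8}]$ such that, w.h.p., $\Delta=\phi-\hat\phi$ satisfies $\sup_s|\Delta(s)-\Delta(0)|\le r/\lambda$, and
\[
w(1+\|f_w'\|_2)\le C\lambda^2\tau(w)\qquad\text{for all }w\le r .
\]
\end{lemma}

\begin{proof}
Let $\Lambda_w$ be the orthogonal projection in $L_2(\mathbb R)$ onto frequencies in $[-1/w,1/w]$, and let $m(w)=w\|(\Lambda_wf)'\|_2$. By Plancherel's theorem, $m(w)/w$ is nonincreasing and
\begin{equation}\label{shift}
\|\Lambda_wf(\cdot-v)-\Lambda_wf\|_2\le\frac{|v|}{w}m(w),\qquad\|\Lambda_wf(\cdot\pm w)-\Lambda_wf\|_2\ge0.9\,m(w).
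\end{equation}
The second inequality gives $m(w)\le Cw^\gamma$. The characteristic function of $f$ exceeds $1/2$ in modulus on a fixed neighborhood of zero, so $m(w)\ge cw$. For $w\ge w_0$, the bound $\min(1/w,1/|v|)$ on the kernel of $\Lambda_w$ gives $|\Lambda_wf|\le C\log n$. These facts hold for every admissible density.

\emph{A selection inequality.} Let $x_1,\dots,x_N$ be independent with densities $q_i\le B$. Let $\mathcal F$ be a finite set of $N$-tuples $F=(F_i)$ of functions in the range of $\Lambda_w$, all bounded by $C\log n$. Write $\|F\|_N^2=N^{-1}\sum_i\|F_i\|_2^2$, and let $\hat F$ minimize $\|F\|_N^2-2N^{-1}\sum_iF_i(x_i)$. With probability at least $1-n^{-2}$,
\begin{equation}\label{select}
\|\hat F-\Lambda_wq\|_N\le C\min_{F\in\mathcal F}\|F-\Lambda_wq\|_N+C\sqrt{\log n\,\log(n|\mathcal F|)/N}.
\end{equation}
Indeed, the criterion has mean $\|F-\Lambda_wq\|_N^2$ up to a constant. Let $F^*$ be the best element and put $t=\log(n|\mathcal F|)/N$. By Bernstein's inequality and a union bound, the centered difference between the criteria at $F$ and $F^*$ is at most $C\|F-F^*\|_N\sqrt t+Ct\log n$ for all $F$. This implies \eqref{select}.

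\emph{Estimating the conditional density.} Fix $w\ge w_0$, and take $\ell$ of order $w/\log n$ with $1/\ell$ an integer. The characteristic functions of admissible densities are analytic and uniformly bounded on a fixed strip. On $[-1/w,1/w]$ they are determined within $n^{-2}$ by $O(\log n)$ Taylor coefficients, each rounded to $O(\log n)$ digits, at each of $O(1/w)$ points. Hence the functions $\Lambda_w\tilde f$, with $\tilde f$ admissible, have a $(1/n)$-net in $L_2$ of log size at most $Cw^{-1}\log^2n$. The admissible rules have an $\ell$-net of log size at most $C/\ell$.

Conditionally on the states, apply \eqref{select} to the tuples $F_i=\Lambda_w\tilde f(\cdot-\tilde\phi(s_i))$ from these nets. By \eqref{shift}, the error is at most
\[
\zeta_w=Cm(w)/\log n+C(nw)^{-1/2}\log^{3/2}n .
\]
At least one coordinate has error at most $\zeta_w$. So the selected density $\check f$ satisfies $\|\Lambda_w\check f(\cdot-v)-\Lambda_wf\|_2\le\zeta_w$ for some $|v|\le2B$.

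Now take a fresh subsample and divide $[0,1]$ into cells of length $\ell$. W.h.p.\ each cell holds at least $n\ell/(2B)$ observations. In each cell, apply \eqref{select} to the translates $\Lambda_w\check f(\cdot-v)$, with $v$ in an $\ell$-grid of $[-3B,3B]$. For $s$ in the cell, call the selected function $\hat F_w(\cdot,s)$. By \eqref{shift}, its error is at most $C\zeta_w$ at every such $s$. Thus, w.h.p.,
\begin{equation}\label{conf}
\sup_s\|\hat F_w(\cdot,s)-\Lambda_wf(\cdot-\phi(s))\|_2\le m(w)/100+\tau(w)\qquad\text{for all }w\ge w_0 .
\end{equation}

\emph{Choosing the scale.} Let $(\hat f,\hat\phi)$ be any admissible pair that satisfies \eqref{conf}, with its own function $\hat m$ in place of $m$. By the triangle inequality, for $w\ge w_0$,
\begin{equation}\label{pair}
\sup_s\|\Lambda_w\hat f(\cdot+\Delta(s))-\Lambda_wf\|_2\le\{m(w)+\hat m(w)\}/100+2\tau(w).
\end{equation}
We have $w\|F'\|_2\le\|F\|_2$ on the range of $\Lambda_w$, so the right side also bounds $|m(w)-\hat m(w)|$. Hence $m(w)\le2\hat m(w)+3\tau(w)$.

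Let $r_0$ be the smallest $w\ge w_0$ with $\hat m(w)\ge100\tau(w)$, and set $r=\lambda r_0$. Since $\hat m(w)\ge cw$, we have $r_0\le n^{-1/4}$. At $w=r_0$ the right side of \eqref{pair} is at most $0.06\,\hat m(r_0)$. Translating $\Lambda_{r_0}\hat f$ by $\Delta(s)-\Delta(0)$ therefore moves it by at most $0.12\,\hat m(r_0)$. By \eqref{shift}, $|\Delta(s)-\Delta(0)|$ never equals $r_0$. It is continuous and vanishes at $s=0$, so it stays below $r_0=r/\lambda$.

For $w<r_0$ we have $m(w)\le C\tau(w)$. This follows from the minimality of $r_0$ if $w\ge w_0$, and from $m(w)\le Cw^\gamma$ otherwise. Because $m(w)/w$ is nonincreasing, $m(w)\le C\lambda^{3/2}\tau(w)$ for all $w\le r$. The characteristic function of $\xi$ is $O((1+|t|)^{-2})$, so splitting the frequencies into dyadic bands gives
\[
w\|f_w'\|_2\le C\sum_{j\ge0}2^{-j}m(2^{-j}w)\le C\lambda^{3/2}\tau(w).
\]
Together with $w\le Cm(w)$, this proves the lemma.
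\end{proof}

We work on the event in Lemma~\ref{le:align}. Let $e=x-\hat\phi(s)+r\xi$, with $\xi$ drawn independently for each observation. The densities of $(e,s)$ and $(e+\delta,s)$ are
\[
P(e,s)=f_r(e-\Delta(s))p(s),\qquad Q(e,s)=P(e-\delta,s).
\]
Norms of functions of $(e,s)$ are taken on $\Omega=[-L,L]\times[0,1]$. Let $\Pi_w$ average over the dyadic squares of side $w$ in $\Omega$. The next lemma reweights $P$ toward $Q$ with a one-dimensional error at every scale.

\begin{lemma}\label{le:weights}
One can compute a function $\omega$ on $\Omega$, with $|\omega|\le C$, such that w.h.p.\ $R=Q-\omega P$ satisfies
\[
\|R\|_2\le C\lambda^2\tau(r),\qquad\|\Pi_wR\|_2\le C\lambda\tau(w)\quad\text{for }r\le w\le1 .
\]
\end{lemma}

\begin{proof}
Say that a function has rank at most $k$ if it is a sum of $k$ products of a function of $e$ and a function of $s$. The rank of a product is at most the product of the ranks, and $\Pi_w$ does not increase rank.

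Let $J_0=\lceil1/\eta\rceil$ and $P_1=f_r(e-\Delta(0))p(s)$, which has rank one. Expand $P$ and $Q$ in powers of $\Delta(s)-\Delta(0)$. By \eqref{smooth} and Lemma~\ref{le:align}, the Taylor polynomials $P^\circ$ and $Q^\circ$ with $J_0$ terms have rank at most $J_0$, and
\begin{equation}\label{rank}
|P-P_1|\le CP_1/\lambda,\qquad|P-P^\circ|+|Q-Q^\circ|\le CP_1/n .
\end{equation}

Set $w_1=\dots=w_{J_0}=r$. Then set $w_{j+1}=\min(\lambda w_j,1)$ until $w_J=1$. The number $J$ is bounded. Abbreviate $\Pi_j=\Pi_{w_j}$ and $\tau_j=\tau(w_j)$. Starting from $\omega^0=0$, we build $\omega^j=\omega^{j-1}+v_j$ and $R_j=Q-\omega^jP$. Each $v_j$ will be constant on the squares of side $w_j$, will have rank and sup norm at most a constant $C_j$, and will satisfy, w.h.p.,
\begin{equation}\label{contract}
\|\Pi_jR_j\|_2\le C\lambda^{-1}\|\Pi_jR_{j-1}\|_2+C\tau_j .
\end{equation}

\emph{One step.} By induction and \eqref{rank}, $R^\circ=Q^\circ-\omega^{j-1}P^\circ$ has bounded rank, $|R^\circ|\le CP_1$ and $\|R^\circ-R_{j-1}\|_2\le C/n$. Take a fresh subsample. The histogram of $(e,s)$ on the squares of side $w_j$ is unbiased for $\Pi_jP$. The histogram of $(e+\delta,s)$, minus that of $(e,s)$ weighted by $\omega^{j-1}$, is unbiased for $\Pi_jR_{j-1}$.

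Identify step functions with matrices, using normalized indicators as bases, so that $\|\cdot\|_2$ is the Frobenius norm. One observation contributes a matrix $X$ with at most two nonzero entries, of size at most $C/w_j$. Each row and each column is hit with probability at most $Cw_j$. Hence $X$, $EXX^\top$ and $EX^\top X$ all have operator norm at most $C/w_j$.

The matrix Bernstein inequality \citep[Theorem 1.6]{tropp} bounds the probability that an average of $n$ such matrices deviates from its mean by more than $t\le1$ in operator norm by $(d_1+d_2)\exp(-cnw_jt^2)$. Here $d_1+d_2\le CL/w_j$ is the sum of the dimensions. So w.h.p.\ both histograms have operator-norm error at most $\tau_j$.

If a matrix is within $t$ in operator norm of a matrix of rank at most $k$, its best rank-$k$ approximation is within $2\sqrt{2k}\,t$ of the latter in Frobenius norm. Truncating the singular value decompositions of the histograms thus gives step functions $\hat P$ and $\hat R$ with
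\[
\|\hat P-\Pi_jP\|_2+\|\hat R-\Pi_jR_{j-1}\|_2\le C\tau_j .
\]
Let $v_j$ minimize $\|\hat R-v\hat P\|_2$ over step functions with rank and sup norm at most $C_j$. Division by the positive rank-one function $\Pi_jP_1$ preserves rank. We can therefore fix $C_j$ so that $v^*=\Pi_jR^\circ/\Pi_jP_1$ is feasible. Since $\Pi_jR_j=\Pi_jR_{j-1}-v_j\Pi_jP$,
\[
\|\Pi_jR_j\|_2\le\|\Pi_jR^\circ-v^*\Pi_jP\|_2+C\tau_j=\Big\|\Pi_jR^\circ\cdot\Big(1-\frac{\Pi_jP}{\Pi_jP_1}\Big)\Big\|_2+C\tau_j .
\]
Now \eqref{rank} gives \eqref{contract}.

\emph{Iteration.} Put $a_j=\|\Pi_jR_j\|_2$ and $a_0=\|Q\|_2\le C$. The grids are nested, so $a_j\le Ca_{j-1}/\lambda+C\tau_j$. The first $J_0$ steps give $a_{J_0}\le C\tau_{J_0}$, because $\lambda^{-J_0}\le C/n$. Since $\tau_{j-1}\le\sqrt\lambda\,\tau_j$, it follows that $a_j\le C\tau_j$ for all $j\ge J_0$.

Later corrections do not spoil this bound. The function $P$ varies by a bounded factor on unit squares, so for $i>J_0$,
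\[
\|v_iP\|_2\le C\|v_i\Pi_iP\|_2=C\|\Pi_i(R_{i-1}-R_i)\|_2\le C\tau_{i-1}.
\]
With $\omega=\omega^J$, we obtain $\|\Pi_jR\|_2\le a_j+\sum_{i>j}\|v_iP\|_2\le C\tau_j$ for $j\ge J_0$. A scale between $w_j$ and $w_{j+1}$ costs at most a further factor $\sqrt\lambda$.

Finally, $\omega$ is constant on squares of side $r$, so $R-\Pi_rR=(Q-\Pi_rQ)-\omega(P-\Pi_rP)$. Both $\Delta$ and $p$ are Lipschitz. Poincar\'e's inequality on each square and Lemma~\ref{le:align} give $\|R-\Pi_rR\|_2\le Cr(1+\|f_r'\|_2)\le C\lambda^2\tau(r)$.
\end{proof}

We can now define the learners. Extend $\omega$ by zero outside $\Omega$ and set
\[
\hat\omega(x,s)=E_\xi\,\omega(x-\hat\phi(s)+r\xi,\,s).
\]
Let $\hat g$ be any member of $\mathcal G_n$, and write $u=g-\hat g$. Since $A_r(\varepsilon+r\xi)=(Q/P)(e,s)$,
\begin{equation}\label{split}
E[(\omega_0-\hat\omega)u]=E[\{A(\varepsilon)-A_r(\varepsilon+r\xi)\}u(x,s)]+E[(Q/P-\omega)(e,s)\,u(x,s)].
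\end{equation}
Lemma~\ref{le:smooth} controls the first term. Indeed, for $w\le r$, \eqref{smooth} and Lemma~\ref{le:align} give $w\|f_w'\|_1\le C\min\{w^\gamma,\sqrt L\lambda^2\tau(w)\}$.

For the second term, let $\tilde u(e,s)=u(e+\hat\phi(s),s)$. This function is $\beta$-H\"older and within $Cr^\beta$ of $u(x,s)$. The term therefore equals $\int_\Omega R\tilde u+O(r^\beta\|R\|_1+n^{-2})$.

Consider the unit squares of $\Omega$ on which $f(e+\hat\phi(s))<n^{-2/3}$ somewhere. Since $|R|\le CP$, they contribute at most $CLn^{-2/3}$ to the integral, and we reset $\tilde u$ to zero on them. By Lemma~\ref{le:pilot}, now $|\tilde u|\le n^{-c_1}$ and $|\tilde u-\Pi_w\tilde u|\le C\min(w^\beta,n^{-c_1})$ on all of $\Omega$. Write
\[
\int R\tilde u=\int R(\tilde u-\Pi_r\tilde u)+\sum_{r\le w<1}\int(\Pi_wR)(\Pi_w\tilde u-\Pi_{2w}\tilde u)+\int(\Pi_1R)\tilde u ,
\]
where $\Pi_1$ here averages over unit squares. Using Lemma~\ref{le:weights} and $\|\cdot\|_1\le\sqrt{2L}\,\|\cdot\|_2$, we bound \eqref{split} in absolute value by
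\[
CL\lambda^2\Big\{\sum_{w<r}w^\beta\min(w^\gamma,\tau(w))+r^\beta\tau(r)+\sum_{r\le w\le1}\min(w^\beta,n^{-c_1})\,\tau(w)+n^{-2/3}\Big\}.
\]

If $\beta\le1/2$, then $w^\beta\tau(w)$ is nonincreasing in $w$, and $r\ge w_0$. The braces are at most $Cw_0^{\beta+\gamma}\log^3n\le Cn^{-\rho}\log^3n$. The whole bound is at most $n^{-\rho+3\eta}$, and $\eta$ was arbitrary.

If $\beta>1/2$, use $r\le n^{-1/8}$ and $\min(w^\beta,n^{-c_1})\le w^{1/2}n^{-c_1(1-1/(2\beta))}$. The braces are then at most $n^{-1/2-c_2}$, where $c_2>0$ does not depend on $\eta$. It suffices to take $\eta<c_2/4$.

In both cases $E|\hat\omega-\omega_0|\le Cr^\gamma+\|R\|_1+Cn^{-2}$. This tends to zero for small $\eta$, because $r\le n^{-1/8}$ and $\tau(r)\le Cn^{-\gamma/(1+2\gamma)}\log^2n$. \qed

\subsection{Proof of Theorem~\ref{th:up}}\label{app:final}

Fix a block $I_k$. The number of retained training observations is of order $T/\log^2T$. They are separated from each other and from $I_k$ by at least $\log^2T$ dates. Apply the definition of absolute regularity once per gap. The joint law of these observations and the block is then within total variation distance $TB\exp(-\log^2T/B)=o(1)$ of the product of their marginal laws. We may therefore treat the training observations as i.i.d.\ and independent of the block.

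Condition on learners that satisfy Proposition~\ref{pr:learn}, and put $X_t=\psi(W_t;\hat g_k,\hat\alpha_k)-\psi(W_t;g_{0,h},\alpha_0)$. This variable is bounded. Since $\omega_0$ is bounded, $E|X_t|=o(1)$, and so $EX_t^4=o(1)$. The inequality of \citet{davydov} gives $|\mathrm{Cov}(X_t,X_{t+j})|\le Ce^{-j/(2B)}(EX_t^4)^{1/2}$. The block average of $X_t$ thus equals $EX_t+o_p(T^{-1/2})$.

By \eqref{bias} and Proposition~\ref{pr:learn}, applied with $\eta/2$, we have $EX_t=o(T^{-\rho+\eta})$. If $\max(\beta,\gamma)>1/2$, then $EX_t=o(T^{-1/2})$. The average of the oracle scores has variance at most $C/T$. All these bounds are uniform over $\mathcal P$, and summing over the $K$ blocks proves (i) and the expansion in (ii). The limit law follows from the central limit theorem for bounded stationary sequences with summable mixing coefficients \citep{ibragimov}. \qed

\section{Proofs of results in Section~\ref{sec:ext}}

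\begin{proof}[Proof of Proposition~\ref{pr:obs}]
By the thinning argument of Section~\ref{app:final}, we may use three independent i.i.d.\ samples, each of size $n$ of order $T/\log^2T$. The function $G(e)=E(y\mid\varepsilon=e)=Eg(\phi(s)+e,s)$ is $\beta$-H\"older, and $\theta_{0,h}=E[A(\varepsilon)G(\varepsilon)]-Ey$.

Let $N=\lceil\log^2n\rceil$. Cut the line at every $N$-th ordered shock of the first sample, merging the remainder into the last interval. By binomial tail bounds, w.h.p.\ each interval $I$ has probability $\pi_I\in[N/(2n),4N/n]$ and holds at least $N/4$ shocks of the second sample. Let $\bar y_I$ be the mean outcome of those observations. Let $\hat\pi_I^\delta$ be the fraction of the third sample with $\varepsilon+\delta\in I$, and let $\bar y$ be the mean outcome of that sample. The estimator is $\sum_I\hat\pi_I^\delta\bar y_I-\bar y$.

Condition on the intervals and on the second sample's interval counts. Since $E\hat\pi_I^\delta\le C\pi_I$, the variance is $O(1/n)$. The bias is $-\sum_I\pi_I\,\mathrm{Cov}(A,G\mid\varepsilon\in I)$. By Jensen's inequality, its size is at most
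\[
C\sum_I\pi_I\min(1,|I|)^{\beta+\gamma}\le C\Big\{\sum_I\pi_I\min(1,|I|)\Big\}^{\min(1,\beta+\gamma)}\le C(LN/n)^{\min(1,\beta+\gamma)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gen}]
Part (i) was proved in Appendix~\ref{app:low}. For part (ii), Lemmas~\ref{le:smooth} and \ref{le:pilot} and Section~\ref{app:final} hold in any fixed dimension. Section~\ref{app:one} uses the dimension only through the entropy bound $C/t$ for $\phi$ and $p$. The classes that define $\mathcal P_{d,a}$ have sup-norm entropy at most $Ct^{-d/a}$ \citep[Theorem 2.7.1]{vw}, which is $C/t$ when $a=d$. The matching lower bound is part (i) with $D=1$, or the last paragraph of Appendix~\ref{app:low} when $\rho=1/2$.
\end{proof}

\end{document}
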